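# The Exact Trade-off of the Distributed Regularized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khuzani and Li proposed deterministic and stochastic primal-dual subgradient methods for constrained optimization over a network, in which a quadratic penalty of weight $\eta$ controls the multipliers. Their upper bounds suggest that $\eta$ trades objective accuracy against feasibility. We determine the true trade-off. For the stepsize $a/\sqrt t$, we find the worst-case objective error and constraint violation of both methods, up to constant factors, for every horizon $T$, every admissible $\eta$ and every network. With $m$ constraints of Lipschitz constant $L$, the exponents depend continuously on $\kappa=a^2L^2m$ and change form at $\kappa=1/2$ and $\kappa=1$. The best choice of $\eta$ gives the joint rate $T^{-1/(2+4\kappa)}$ if $\kappa\le1/2$, and $T^{-1/4}\sqrt{\log T}$ otherwise. The unregularized methods converge on every Slater problem if and only if $\kappa\le1$. Finally, we separate the two methods. On affine constraints the deterministic method has no trade-off. With sufficiently many box constraints, the worst-case violation of the stochastic method is at least of order $T^{-1/4}$.

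## I. Introduction

Consider $n$ agents who communicate over a graph to solve

$$\min_{x\in B}\ f(x):=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad g_k(x)\le0,\quad k=1,\dots,m,\tag{1}$$

where $B=\{x\in\mathbb R^d:\|x\|\le R\}$ and all functions are convex and $L$-Lipschitz. Primal-dual methods avoid projecting onto the feasible set, but their subgradients grow with the multipliers.

Khuzani and Li [1] control the multipliers by subtracting $\frac\eta2\|\lambda\|^2$ from the Lagrangian. With the stepsize $R/\sqrt t$, they bound the objective error by $\widetilde O(\eta^{-2}T^{-1/2})$ and the squared violation by $O(\eta)$. They prove the same orders for a method that samples one constraint gradient with probability proportional to its multiplier.

Two upper bounds that move in opposite directions need not reflect the behavior of an algorithm. We therefore ask: *is this trade-off real, and what is its exact form?*

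### A. Contributions

We give matching upper and lower bounds for both errors (Theorem 2). The trade-off is real for every stepsize constant, and its exponents depend on that constant and on the number of constraints. The lower bounds use piecewise linear functions of at most two variables.

For a fixed problem with a Slater point, the answer is a dichotomy (Theorem 4). If $\kappa\le1$, the multipliers are bounded in mean square without regularization, and both errors are $O(\log T/\sqrt T)$. If $\kappa>1$, the unregularized output can converge to a point that is both infeasible and worse than optimal.

We also show that sampling can create a trade-off where the deterministic method has none (Theorems 5 and 6).

### B. Related Works

The classical way to control the multipliers is to project them onto a bounded set computed from a Slater point [2], [3]. Quadratic dual regularization was used by Mahdavi, Jin and Yang [4], and over networks by Yuan, Ho and Xu [5]. Jacobsen and Cutkosky [6] and Neu and Okolo [7] obtain $O(T^{-1/2})$ saddle-point bounds on unbounded domains by matching the regularizer to the stepsize. Thus our lower bounds concern the algorithms of [1], not the complexity of (1). Sampling proportional to the multipliers also appears in [8], with a dual projection.

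The closest upper bounds are those of Xu [9] and of Madavan and Bose [10]. They bound unprojected multipliers through the one-step inequality at a saddle point, and we use this idea. Xu treats an augmented Lagrangian method. Madavan and Bose treat an alternating method, and their rate requires $\sum_t\alpha_t^2$ to be below a fixed constant. This eventually fails for $\alpha_t=a/\sqrt t$, whatever $a$ is.

Our use of the negative drift supplied by a Slater point follows Yu, Neely and Wei [11]. Exponents that depend on a stepsize constant are familiar from stochastic gradient descent [12], [13]. It is also well known that simultaneous descent-ascent gains energy on bilinear problems. We know of no earlier matching lower bounds for the methods of [1], nor of the threshold or the separation proved here.

### C. Organization

Section II describes the algorithms and assumptions. Section III gives the trade-off and the threshold. Section IV compares the two methods, and Section V concludes. The proofs are in the Appendix.

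**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi_B$ is the projection onto $B$, and $[\cdot]_+$ acts componentwise. A bar over a vector, or $\operatorname{avg}$, denotes the average over agents. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $(a,L,R,m,\rho,W)$ of Section II, and not on $T$, $\eta$, $d$ or the instance. We write $X\asymp Y$ if $cY\le X\le CY$.

## II. Preliminaries

### A. The Lagrangian function and the algorithms

Agent $i$ uses the Lagrangian $f_i(x)+\langle\lambda,g(x)\rangle-\frac\eta2\|\lambda\|^2$, where $g=(g_1,\dots,g_m)$. For $t\ge1$, let

$$\alpha_t=\frac a{\sqrt t},\qquad q_t=1-\alpha_t\eta,\qquad A_T=\sum_{t=1}^T\alpha_t\in[a\sqrt T,2a\sqrt T],$$

where $a>0$ and $0\le a\eta\le1/2$. The choice in [1] is $a=R$. Starting from $x_i(1)=0$ and $\lambda_i(1)=0$, the agents iterate

$$
\begin{aligned}
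x_i(t+1)&=\Pi_B\Big(\sum_jW_{ij}\big(x_j(t)-\alpha_t\nabla_j(t)\big)\Big),\\
\lambda_i(t+1)&=\Big[\sum_jW_{ij}\big(q_t\lambda_j(t)+\alpha_tg(x_j(t))\big)\Big]_+ .
\end{aligned}\tag{2}
$$

They output $\hat x_i(T)=A_T^{-1}\sum_{t\le T}\alpha_tx_i(t)$. The two algorithms differ in the direction $\nabla_i$.

- **Deterministic method:** $\nabla_i=\nabla f_i(x_i)+\sum_k\lambda_{i,k}\nabla g_k(x_i)$.
- **Stochastic method:** $\nabla_i=\nabla f_i(x_i)+\|\lambda_i\|_1\nabla g_{K_i}(x_i)$, where $K_i=k$ with conditional probability $\lambda_{i,k}/\|\lambda_i\|_1$. The index is uniform if $\lambda_i=0$.

The conditional mean of the second direction is the first. Both satisfy $\|\nabla_i\|\le L+L\sqrt m\,\|\lambda_i\|$.

### B. Assumptions

**Assumption 1 (Functions).** The functions $f_i,g_k$ are convex, their subgradients on $B$ have norm at most $L$, and $|g_k|\le2LR$ on $B$. An instance includes the choice of a subgradient of each function at each point.

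**Assumption 2 (Slater condition).** Some point of $B$ satisfies all constraints strictly. There is a multiplier $\lambda_*\succeq0$ with $\|\lambda_*\|\le\rho$ and $f+\langle\lambda_*,g\rangle\ge f_*$ on $B$. Here $f_*=f(x_*)$ is the optimal value and $\rho>0$ is fixed.

**Assumption 3 (Network).** The matrix $W$ is doubly stochastic, and $\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$.

The bound on $|g_k|$ loses no generality: in a feasible problem, a constraint that violates it is negative throughout $B$, so its multiplier stays zero. As in the experiments of [1], the ball is a constraint enforced by projection. This includes the case in which the other constraints already imply $x\in B$.

## III. The Exact Trade-off

The results of this section hold for both methods and every network. Put

$$\kappa=a^2L^2m,\qquad \bar\kappa=\min\{\kappa,1\},\qquad H=\min\Big\{\sqrt T,\frac1{a\eta}\Big\}\ge1 .$$

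### A. Convergence Rate and Constraint Violation Bounds

We begin with the growth of the multipliers.

**Lemma 1.** *For all $i$ and $t$,*
$$\mathbb E\|\lambda_i(t)\|^2\le C\big(1+t^{\bar\kappa}e^{-a\eta\sqrt t}\big).$$

*Proof.* See Appendix A. ∎

Up to time $T$, the multipliers therefore have size $O(H^{\bar\kappa})$. Appendix D shows that this order is attained. In particular, the order $1/\eta$ in [1] is sharp exactly when $\kappa\ge1$.

The intuition is as follows. At a kink of a constraint, the primal iterate jumps back and forth with amplitude proportional to $\alpha_t\|\lambda\|$. The resulting violation multiplies $\|\lambda\|$ by about $1+\kappa/(2t)$ per step. Regularization overcomes this growth only when $t$ is of order $(a\eta)^{-2}$.

Define the worst-case errors

$$\mathcal E(T,\eta)=\sup\max_i\mathbb E\big[f(\hat x_i(T))-f_*\big],\qquad 
\mathcal V(T,\eta)=\sup\max_i\mathbb E\big\|[g(\hat x_i(T))]_+\big\|,$$

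where the suprema range over all instances, in all dimensions, that satisfy Assumptions 1 and 2.

**Theorem 2 (Exact trade-off).** *For all $T\ge1$ and $0\le a\eta\le1/2$,*

$$\mathcal V(T,\eta)\asymp\eta+\frac{H^{\bar\kappa}}{\sqrt T},\qquad 
\mathcal E(T,\eta)\asymp\frac{\log(eT)+\Psi}{\sqrt T},$$

*where*

$$\Psi=\begin{cases}H^{2\kappa},&\kappa\le1/2,\\ \min\{\sqrt T,\ H\log(eH)\},&\kappa>1/2.\end{cases}$$

*The lower bounds hold with $d\le2$ and with constants independent of the network.*

*Proof.* See Appendices B–E. ∎

For $\eta\asymp T^{-r}$ with fixed $0<r<1/2$, the orders as $T\to\infty$ are:

| Range | Objective error | Constraint violation |
|---|---|---|
| $\kappa\le1/2$ | $T^{2\kappa r-1/2}$ | $T^{-r}+T^{\kappa r-1/2}$ |
| $1/2<\kappa\le1$ | $T^{r-1/2}\log T$ | $T^{-r}+T^{\kappa r-1/2}$ |
| $\kappa>1$ | $T^{r-1/2}\log T$ | $T^{-r}+T^{r-1/2}$ |

Theorem 2 improves the dependence on $\eta$ in both general bounds of [1]. It also shows that too little regularization harms feasibility as well as the objective.

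**Corollary 3 (Best regularization).** *For $T\ge4$,*

$$\inf_\eta\big(\mathcal E+\mathcal V\big)\asymp\begin{cases}T^{-1/(2+4\kappa)},&\kappa\le1/2,\\ T^{-1/4}\sqrt{\log T},&\kappa>1/2.\end{cases}$$

*Proof.* Since $\log\sqrt T\le\log H+\sqrt T/H$ and $1/H\asymp\eta+T^{-1/2}$, we have

$$\log(eT)\le C(H^{\bar\kappa}+\eta\sqrt T).\tag{3}$$

Also $H^{\bar\kappa}\le\Psi$. Hence $\mathcal E+\mathcal V\asymp1/H+\Psi/\sqrt T$, which we minimize over $H\in[2,\sqrt T]$. ∎

### B. When Regularization Can Be Dropped

The hard instances in Theorem 2 depend on $T$ and $\eta$, and their Slater margins shrink. For a fixed instance, the margin eventually stops the growth of the multipliers, provided that $\kappa\le1$.

**Theorem 4 (Sharp threshold).**

*(i) Let $\kappa\le1$. For each instance there is a constant $K$, which may depend on its Slater margin but not on $t$, $T$ or $\eta$, such that $\mathbb E\|\lambda_i(t)\|^2\le K$ and*

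$$\mathbb E[f(\hat x_i(T))-f_*]\le K\frac{\log(eT)}{\sqrt T},\qquad 
\mathbb E\|[g(\hat x_i(T))]_+\|\le K\Big(\eta+\frac{\log(eT)}{\sqrt T}\Big).$$

*(ii) Let $\kappa>1$ and $\eta=0$. There is a one-dimensional instance on which every output converges, on every sample path, to an infeasible point whose objective value exceeds $f_*$.*

*Proof.* See Appendix F. ∎

For the stepsize of [1], regularization can thus be omitted on all Slater problems exactly when $LR\sqrt m\le1$.

## IV. Deterministic versus Stochastic Primal-Dual Method

The growth described above comes from kinks in the constraints. Affine constraints have none, and the deterministic method is then stable for every stepsize constant. The objective may still be nonsmooth.

**Theorem 5.** *If $g$ is affine, then for every $\kappa$ the deterministic method satisfies*

$$f(\hat x_i(T))-f_*\le C\frac{\log(eT)}{\sqrt T},\qquad 
\|[g(\hat x_i(T))]_+\|\le C\Big(\eta+\frac{\log(eT)}{\sqrt T}\Big).$$

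*Proof.* See Appendix G. ∎

These constants do not involve the Slater margin. Taking $\eta=0$ gives the uniform rate $\log T/\sqrt T$ for both errors. Sampling destroys this property. Let $\Delta$ be the largest number of nonzero entries in a row of $W$.

**Theorem 6.** *Suppose $m\ge\Delta\max\{64,\,576(aL)^{-4}\}$. The worst-case violation of the stochastic method over instances with affine constraints is of order*

$$\eta+H/\sqrt T\ \ge\ cT^{-1/4},$$

*and box constraints attain this order. For $\eta=0$, there is a single instance with $f=0$ and box constraints such that*

$$\|[g(\hat x_i(T))]_+\|\ge LR/4$$

*for every $i$, every $T$ and every sample path.*

*Proof.* See Appendix H. ∎

Sampling concentrates the whole multiplier mass on a few coordinates. The projection onto $B$ then erases the progress made in the others.

## V. Conclusion and Discussion

The trade-off suggested in [1] is real in the worst case, and its exponents are determined by $\kappa=a^2L^2m$. The network affects only the constants in Theorem 2. On a fixed Slater problem the trade-off disappears when $\kappa\le1$. On affine constraints it disappears for the deterministic method but can persist for the stochastic one.

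We have not optimized the dependence of the constants on the network, and our lower bounds are stated for the output rule of [1]. The exponents of the stochastic method on affine constraints, outside the range of Theorem 6, remain open.

## Appendix: Proofs of Main Results

For a family $v=(v_1,\dots,v_n)$ of vectors, define the seminorm $\operatorname{dev}$ by

$$\operatorname{dev}(v)^2=\operatorname{avg}\|v_i-\bar v\|^2=\frac1{2n^2}\sum_{i,j}\|v_i-v_j\|^2 .$$

Multiplication by $W$ contracts it by the factor $\sigma$. Projecting all members onto the same closed convex set does not increase it.

Put $\delta_t=\operatorname{dev}(x(t))$, $\gamma=1-\sigma^2$ and $G=2LR\sqrt m$. Since $\|g\|\le G$ on $B$, induction in (2) gives

$$\|\lambda_i(t)\|\le G\min\{A_{t-1},1/\eta\},\qquad \|g(x_i(t))-\eta\lambda_i(t)\|\le2G.\tag{4}$$

### A. Proof of Lemma 1

Fix $z\in B$ and $\nu\succeq0$ with $\|\nu\|\le\rho$. With $\mathbb E_t$ denoting expectation given the past, define

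$$
\begin{aligned}
\Phi_t&=\operatorname{avg}\big(\|x_i(t)-z\|^2+\|\lambda_i(t)-\nu\|^2\big)+\gamma\delta_t^2,\\
Q_t&=\alpha_t^2\operatorname{avg}\|\nabla_i(t)\|^2-\|\bar x(t)-\alpha_t\bar\nabla(t)-\bar x(t+1)\|^2,\\
M_t&=-2\alpha_t\operatorname{avg}\langle\nabla_i(t)-\mathbb E_t\nabla_i(t),\,x_i(t)-z\rangle .
\end{aligned}
$$

Then $\mathbb E_tM_t=0$, and on every sample path

$$Q_t\le\frac{\kappa\Phi_t+C\sqrt{\Phi_t}+C}{t},\qquad |M_t|\le C\alpha_t\operatorname{avg}\|\lambda_i(t)\|.\tag{5}$$

The first bound follows from $\operatorname{avg}\|\nabla_i\|^2\le(L+L\sqrt m\,\rho+L\sqrt{m\Phi_t})^2$.

**Lemma 7.** *For every agent $j$, with the variables on the right taken at time $t$,*

$$
\begin{aligned}
\Phi_{t+1}\le{}&\Phi_t+Q_t+M_t+C/t\\
&-2\alpha_t\Big[f(x_j)-f(z)+\langle\nu,g(x_j)\rangle-\langle\bar\lambda,g(z)\rangle+\eta\operatorname{avg}\langle\lambda_i,\lambda_i-\nu\rangle\Big].
\end{aligned}\tag{6}
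$$

*Proof.* Let $y_i=x_i-\alpha_t\nabla_i$ and $p=Wy$. Since $\bar p=\bar y$ and $\delta_{t+1}\le\operatorname{dev}(p)\le\sigma\operatorname{dev}(y)$,

$$\operatorname{avg}\|p_i-z\|^2+\gamma\delta_{t+1}^2\le\operatorname{avg}\|y_i-z\|^2 .$$

The projection satisfies $\|x_i(t+1)-z\|^2\le\|p_i-z\|^2-\|p_i-x_i(t+1)\|^2$. Average this and apply Jensen's inequality to the last term to get

$$\operatorname{avg}\|x_i(t+1)-z\|^2+\gamma\delta_{t+1}^2\le\operatorname{avg}\big(\|x_i-z\|^2-2\alpha_t\langle\nabla_i,x_i-z\rangle\big)+Q_t .$$

For the multipliers, nonexpansiveness and (4) give

$$\operatorname{avg}\|\lambda_i(t+1)-\nu\|^2\le\operatorname{avg}\big(\|\lambda_i-\nu\|^2+2\alpha_t\langle g(x_i)-\eta\lambda_i,\lambda_i-\nu\rangle\big)+4G^2\alpha_t^2 .$$

Add the two inequalities and use

$$\langle\mathbb E_t\nabla_i,x_i-z\rangle\ge f_i(x_i)-f_i(z)+\langle\lambda_i,g(x_i)-g(z)\rangle .$$

Finally, replace $x_i$ by $x_j$ in $f_i(x_i)+\langle\nu,g(x_i)\rangle$. This costs at most $C\alpha_t\delta_t\le\gamma\delta_t^2+C/t$. ∎

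Take $(z,\nu)=(x_*,\lambda_*)$ and write $\Phi_t^*$ for the potential. The first four terms in the bracket of (6) have a nonnegative sum. Moreover,

$$2\operatorname{avg}\langle\lambda_i,\lambda_i-\lambda_*\rangle\ge\operatorname{avg}\|\lambda_i-\lambda_*\|^2-\rho^2\ge\Phi_t^*-C_0,\qquad C_0=5R^2+\rho^2 .$$

Therefore

$$\Phi^*_{t+1}\le q_t\Phi_t^*+C_0\alpha_t\eta+Q_t+M_t+C/t.\tag{7}$$

By (5) and Jensen's inequality, $\psi_t=[\mathbb E\Phi_t^*-C_0]_+$ satisfies

$$\psi_{t+1}\le q_t\psi_t+\frac{\kappa\psi_t+C\sqrt{\psi_t}+C}{t}.\tag{8}$$

Since $q_t\le1$, it follows that

$$\sqrt{1+\psi_{t+1}}\le\Big(1+\frac\kappa{2t}\Big)\sqrt{1+\psi_t}+\frac Ct .$$

Adding $2C/\kappa$ to both sides and iterating gives $\psi_t\le Ct^\kappa$. By (4), also $\psi_t\le Ct$. Hence $\psi_t\le Ct^{\bar\kappa}$, which settles the case $\eta=0$.

Let $\eta>0$. The fraction in (8) is at most $C_1(\psi_t+1)/t$. For $t\ge t_0:=\lceil(2C_1/(a\eta))^2\rceil$ we have $C_1/t\le\alpha_t\eta/2$, so

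$$\psi_{t+1}-1\le(1-\alpha_t\eta/2)(\psi_t-1).$$

Thus $\psi_t\le1+Ct_0^{\bar\kappa}e^{-a\eta(\sqrt t-\sqrt{t_0})}$ for $t\ge t_0$. Since $a\eta\sqrt{t_0}\le C$, the lemma follows both for $t\le t_0$ and for $t\ge t_0$. ∎

### B. Proof of Theorem 2: Upper Bounds

Put $\Gamma_t=1+\max_i\mathbb E\|\lambda_i(t)\|^2$. For each fixed $p>0$, elementary integral comparison and maximization give

$$\sum_{t\le T}t^{p/2-1}e^{-a\eta\sqrt t/2}+\max_{t\le T+1}t^{p/2}e^{-a\eta\sqrt t/2}\le C_pH^p.\tag{9}$$

*Objective.* Fix an integer $S\ge1$. For $t<S$, use $f(x_j(t))-f_*\le2LR$. For $t\ge S$, sum (6) with $(z,\nu)=(x_*,0)$. By (5) and convexity,

$$A_T\,\mathbb E[f(\hat x_j(T))-f_*]\le C\Big(\sqrt S+\Gamma_S+\sum_{t=S}^T\frac{\Gamma_t}t\Big).\tag{10}$$

If $\kappa\le1/2$, take $S=1$. Lemma 1 and (9) bound the right side by $C(\log(eT)+H^{2\kappa})$.

Let $\kappa>1/2$. The claim is trivial if $\Psi=\sqrt T$. Otherwise $H=1/(a\eta)$, and we take $S=\lceil16H^2\log^2(eH)\rceil$. For $t\ge S$ we have $te^{-\sqrt t/H}\le C$, so $\Gamma_t\le C$. The right side of (10) is then at most $C(H\log(eH)+\log(eT))$.

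*Violation.* From (2),

$$\bar\lambda(t+1)\succeq q_t\bar\lambda(t)+\alpha_t\operatorname{avg}g(x_i(t)),\qquad 
\delta_{t+1}\le\sigma\big(\delta_t+\alpha_t\operatorname{dev}(\nabla(t))\big).$$

The second inequality and $\delta_1=0$ give $\sum_{t\le T}\alpha_t\delta_t\le C\sum_{t\le T}\operatorname{dev}(\nabla(t))/t$. Sum the first inequality, replace $x_i$ by $x_j$, and use convexity:

$$A_T\|[g(\hat x_j(T))]_+\|\le\|\bar\lambda(T+1)\|+\eta\sum_{t\le T}\alpha_t\|\bar\lambda(t)\|+C\sum_{t\le T}\frac{\operatorname{dev}(\nabla(t))}t.\tag{11}$$

Both $\mathbb E\|\bar\lambda(t)\|$ and $\mathbb E\operatorname{dev}(\nabla(t))$ are at most $C\sqrt{\Gamma_t}$. By Lemma 1 and (9), the right side has expectation at most

$$C\big(H^{\bar\kappa}+\eta\sqrt T+\eta H^{1+\bar\kappa}+\log(eT)\big).$$

Now use $a\eta H\le1$ and (3). ∎

### C. Proof of Theorem 2: Reduction for the Lower Bounds

Choose $0<\beta\le\kappa$. Let $\varphi$ be convex and $m^{-1/2}$-Lipschitz. Let $h$ be convex and $1$-Lipschitz, with $|h|\le2R$ on $B$. For all $i$ and $k$, set

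$$f_i=\frac{\sqrt\beta}a\,\varphi,\qquad g_k=\frac{\sqrt\beta}{a\sqrt m}\,h .$$

Assumption 1 holds. All agents keep the same state $x_t$, and all multiplier coordinates have a common value $\ell_t/\sqrt m$. On every network and sample path, both methods reduce to

$$x_{t+1}=\Pi_B\big(x_t-\theta_t(\nabla\varphi(x_t)+\ell_t\nabla h(x_t))\big),\qquad 
\ell_{t+1}=[q_t\ell_t+\theta_th(x_t)]_+,\tag{12}$$

where $\theta_t=\sqrt{\beta/t}$, $x_1=0$ and $\ell_1=0$. The violation at $x$ is $(\sqrt\beta/a)[h(x)]_+$. We first give two simple instances with $d=1$ and $\beta=\kappa$.

*The bound $\mathcal V\ge c/H$.* Take $h=\epsilon(x+R/2)$ and $\varphi=-\epsilon\rho x$, with $\epsilon=c/H$. The optimal multiplier can be taken of norm $\rho$. If $c$ is small, then $\ell_t\le4\epsilon R\sqrt\kappa H\le\rho$ for $t\le T$. Hence $x_t\ge0$ for these $t$, and $h(\hat x)\ge\epsilon R/2$.

*The bound $\mathcal E\ge c\log(eT)/\sqrt T$.* Take $h=-R$ and $\varphi=b|x-R|$, with $b$ a small constant and with subgradient $+b$ at $R$. A point at positive distance at most $b\theta_t$ from $R$ moves to $R$, and the point $R$ moves to $R-b\theta_t$. So one of $x_t,x_{t+1},x_{t+2}$ is at distance at least $b\theta_{t+1}$ from $R$. Since $\varphi$ is affine on $B$ and $x_1=0$, the bound follows.

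These instances prove the lower bounds whenever $H$ is bounded by a constant. It remains to obtain the terms $H^{\bar\kappa}/\sqrt T$ and $\Psi/\sqrt T$ for large $H$.

### D. Proof of Theorem 2: Lower Bound on the Violation

A symmetric oscillation would cancel in the output. We construct, backward in time, a biased oscillation that stops exactly at the kink.

*Step 1: The orbit.* Let $\beta=\bar\kappa$, and let $\epsilon_0\le1$ be a constant chosen in Step 3. Let $\tau$ be the largest even integer not exceeding $\epsilon_0^2H^2$. Then $\tau\le T$ and $a\eta\sqrt\tau\le\epsilon_0$. Define

$$\omega_\tau=0,\qquad \omega_t=\frac{\theta_t-q_t\omega_{t+1}}{1+\theta_t\omega_{t+1}}\quad(2\le t<\tau).\tag{13}$$

By backward induction, $0<\omega_t\le\theta_t$ for $t<\tau$. Fix $b=\frac14\min\{R,\sqrt{\beta/m}\}$ and set

$$\ell_2=\theta_1b,\qquad \ell_{t+1}=(q_t+\theta_t\omega_t)\ell_t,\qquad r_t=\omega_t\ell_t .$$

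By (13),

$$r_{t+1}=\theta_t\ell_t-r_t,\qquad \ell_{t+1}=q_t\ell_t+\theta_tr_t,\qquad r_\tau=0.\tag{14}$$

Let $N_t=(r_t^2+\ell_t^2)^{1/2}$. The identity

$$(\theta\ell-r)^2+(\ell+\theta r)^2=(1+\theta^2)(r^2+\ell^2)\tag{15}$$

gives $q_t\sqrt{1+\theta_t^2}\,N_t\le N_{t+1}\le\sqrt{1+\theta_t^2}\,N_t$. We have $\prod_{t<\tau}q_t\ge e^{-4}$, $r_t\le\theta_t\ell_t$ and $\prod_{s=2}^{t-1}(1+1/s)=t/2$. Hence, for $2\le t\le\tau$,

$$\ell_t\asymp t^{\beta/2},\qquad r_t^2\le N_t^2/t\le N_2^2/2\le3b^2/4,\tag{16}$$

with constants independent of $\epsilon_0$.

*Step 2: The instance.* Write $w=x+b$, and first take

$$h=|w|,\qquad \varphi=\frac{b+r_2}{\theta_1}\,[w-0.9b]_+ .$$

The first step of (12) leads from $w_1=b$ to $w_2=-r_2$ and $\ell_2=\theta_1b$. By (16), the objective is inactive afterwards, and no projection occurs. Hence $w_t=(-1)^{t-1}r_t$ for $2\le t\le\tau$.

To obtain a Slater point, replace $h$ by $\max\{|w|,\epsilon\}-2\epsilon$. This adds $-2\epsilon\theta_t$ to the second equation of (14). The linear part of (14) is invertible, so we can solve the perturbed recursion backward from the same endpoint $(0,\ell_\tau)$. Replace $r_2$ by its perturbed value, and $b$ by $\ell_2/\theta_1+2\epsilon$ with the perturbed $\ell_2$.

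All these quantities are continuous at $\epsilon=0$. For small $\epsilon$, therefore, $\epsilon<r_t<0.9b$ for $2\le t<\tau$ and $\ell_t>0$ for $2\le t\le\tau$, so the algorithm follows the perturbed orbit. It reaches $w=0$ at time $\tau$ and stays there, because both gradients vanish. This point is strictly feasible and minimizes $\varphi$, so Assumption 2 holds with $\lambda_*=0$. Letting $\epsilon\to0$ gives, in terms of the unperturbed orbit,

$$A_T\,\mathcal V\ge\sum_{t=1}^{\tau}\theta_tw_t.\tag{17}$$

*Step 3: The bias.* Write (13) as $\omega_t+q_t\omega_{t+1}=\theta_t(1-\omega_t\omega_{t+1})$, and subtract the same identity at $t+1$. For $2\le t\le\tau-2$, this yields

$$\omega_t-q_{t+1}\omega_{t+2}=\theta_t-\theta_{t+1}+\alpha_t\eta\,\omega_{t+1}-\omega_{t+1}(\theta_t\omega_t-\theta_{t+1}\omega_{t+2}).$$

If $\omega_t\ge\omega_{t+2}$, the last parenthesis is nonnegative. Since $t\mapsto\theta_t$ is convex and $\alpha_t\eta\theta_t\le\epsilon_0\theta_\tau/t$, we obtain

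$$\omega_t-\omega_{t+2}\le\tfrac12(\theta_{t-1}-\theta_{t+1})+\epsilon_0\theta_\tau/t .$$

This bound is trivial if $\omega_t<\omega_{t+2}$. For odd $t\in[3,\tau-1]$, sum it over the indices $t+1,t+3,\dots,\tau-2$ to get

$$\theta_t-2\omega_{t+1}\ge\theta_\tau\big(1-\epsilon_0\log(\tau/t)\big).$$

For these $t$, (14) and $\ell_{t+1}\le(1+\theta_t^2)\ell_t$ give

$$
\begin{aligned}
\theta_tw_t+\theta_{t+1}w_{t+1}&\ge\theta_t(r_t-r_{t+1})=\theta_t(\theta_t\ell_t-2\omega_{t+1}\ell_{t+1})\\
&\ge\theta_t\ell_t\big[\theta_\tau(1-\epsilon_0\log(\tau/t))-2\theta_t^3\big].
\end{aligned}
$$

The first two terms in (17) have a positive sum. Summing the other pairs and using (16), we find

$$A_T\mathcal V\ge(c-C\epsilon_0)\tau^{\beta/2}-C .$$

Choose $\epsilon_0$ with $C\epsilon_0\le c/2$. For large $H$, the right side is at least $cH^{\bar\kappa}$. ∎

### E. Proof of Theorem 2: Lower Bound on the Objective

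Here an oscillation in one coordinate builds up a multiplier, which then holds a second coordinate away from the optimum.

Let $\beta=\min\{\kappa,3/4\}$ and $\xi=\min\{\kappa,1/2\}$. For $x=(w,y)$, take

$$h=\chi|w|-\epsilon y,\qquad \varphi=\chi b|w|+F|y|,$$

where

$$b=\min\Big\{\frac R{100},\frac1{2\sqrt m}\Big\},\qquad \epsilon=c_1H^{\xi-1},\qquad F=c_2H^{2\xi-1},\qquad \chi=\sqrt{1-\epsilon^2}.$$

We choose $c_1\le1$, then $c_2\le b$, and then take $H$ large. All subgradients use $\operatorname{sgn}0=1$. The point $(0,R/2)$ is strictly feasible, $f_*=0$, and we may take $\lambda_*=0$.

*Step 1: Preliminary bounds.* Put $r_t=|w_t|$, $v_t=\ell_t+b$ and $\vartheta_t=\chi\theta_t$. Let $\pi_t\in(0,1]$ be the factor by which the projection scales the point at step $t$. Then

$$r_{t+1}=\pi_t|r_t-\vartheta_tv_t|,\qquad y_{t+1}=\pi_t\big(y_t+\theta_t(\epsilon\ell_t-F\operatorname{sgn}y_t)\big).$$

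The unprojected step has length at most $2\theta_tv_t$, so $1-\pi_t^2\le4\theta_tv_t/R$.

If $y_t\ge-2F\theta_t$, then $y_{t+1}\ge-F\theta_t\ge-2F\theta_{t+1}$, for either sign of $y_t$. Thus

$$y_t\ge-2F\theta_t\quad\text{for all }t.\tag{18}$$

Consequently,

$$q_tv_t+\vartheta_tr_t-\theta_t\epsilon R\le v_{t+1}\le v_t+\vartheta_tr_t+2b\theta_t^2.\tag{19}$$

Let $N_t=(r_t^2+v_t^2)^{1/2}$, so that $N_1=b$. By (15) and (19), $N_{t+1}+4b\le(1+\theta_t^2/2)(N_t+4b)$. Hence $N_t\le8bt^{\beta/2}$. Since $r_{t+1}\le\max\{r_t,\theta_tv_t\}$, also $r_t\le8b$.

For large $H$, (19) and $v_t\ge b$ give $v_{t+1}\ge3v_t/4$. Thus $\vartheta_{t+1}v_{t+1}\ge\vartheta_tv_t/2$, and by induction $r_t\le2\vartheta_tv_t$. It follows that $|r_t-\vartheta_tv_t|\le\theta_tv_t$ and $N_t\le3v_t$.

*Step 2: Growth of the multiplier.* The projection reduces $|r_t-\vartheta_tv_t|^2$ by at most

$$(4\theta_t^3v_t/R)\,N_t^2\le\tfrac13t^{-9/8}N_t^2 .$$

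By (15), (19) and the triangle inequality,

$$N_{t+1}\ge q_t\big(1+\vartheta_t^2-\tfrac13t^{-9/8}\big)^{1/2}N_t-\theta_t\epsilon R .$$

Let $P_t$ be the product of the coefficients of $N_s$ in this recursion over $s<t$, and let $\tau=\lceil H^2/16\rceil$. We have $\eta A_\tau\le2$ and $\epsilon^2\le1/H$, so $P_t\ge ct^{\beta/2}$ for $t\le\tau$, with $c$ absolute. Therefore

$$\frac{N_\tau}{P_\tau}\ge b-\epsilon R\sum_{s<\tau}\frac{\theta_s}{P_{s+1}}\ge b-Cc_1RH^{\xi-\beta}\ge\frac b2$$

if $c_1$ is small. Thus $v_\tau\ge c_3bH^\beta$, with $c_3$ absolute.

*Step 3: Persistence.* Since $a\eta\le1/H$, (19) implies

$$v_{t+1}+\epsilon RH\ge\Big(1-\frac1{H\sqrt t}\Big)(v_t+\epsilon RH).$$

Hence $v_t\ge c_3bH^\beta e^{-4\sqrt t/H}-c_1RH^\xi$ for $t\ge\tau$. Put

$$H_1=H\Big(1+\frac{\beta-\xi}4\log H\Big).$$

For $\tau\le t\le H_1^2$, with $c_1$ small and $H$ large,

$$\ell_t\ge(c_3be^{-4}-c_1R)H^\xi-b\ge c_4H^\xi .$$

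Choose $c_2\le c_1c_4/2$. Then $\epsilon\ell_t\ge2F$ on this interval.

*Step 4: The objective.* If $\pi_t<1$, then $x_{t+1}$ lies on the sphere, and $r_{t+1}\le8b$ together with (18) forces $y_{t+1}\ge R/2$. Therefore

$$y_{t+1}\ge\min\{y_t+F\theta_t,\ R/2\}\qquad(\tau\le t\le H_1^2).$$

For large $H$, we have $F\sum_{t=\tau}^{4\tau-1}\theta_t\ge cH^{2\xi}\ge R$. So $y_t\ge R/2$ for $4\tau\le t\le H_1^2$. Use (18) at all other times. Since $\min\{T,H_1^2\}\ge H^2$ and $4\tau\le H^2/4+4$,

$$A_T\mathcal E\ge F\sum_{t\le T}\theta_ty_t\ge cF\min\{\sqrt T,H_1\}-C\log(eT)\ge c\Psi-C\log(eT).$$

Appendix C gives $A_T\mathcal E\ge c\log(eT)$. A suitable convex combination of these two bounds gives $A_T\mathcal E\ge c(\Psi+\log(eT))$. This completes the proof of Theorem 2. ∎

### F. Proof of Theorem 4

*(i)* Choose $z\in B$ with $g_k(z)\le-\mu<0$ for all $k$. In this part, constants may depend on $\mu$. Let $U_t=\sqrt{\Phi_t}$ for the pair $(z,0)$. Then $U_t\le C\sqrt t$ by (4), and $\|\bar\lambda(t)\|_1\ge(U_t-3R)/\sqrt n$. Since $\kappa\le1$, (5) and (6) give

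$$U_{t+1}^2\le\Big(1+\frac1t\Big)U_t^2-\frac{2\mu\alpha_t}{\sqrt n}U_t+C\alpha_t+\frac{CU_t}t+M_t .$$

Divide by $t+1$, put $Z_t=U_t/\sqrt t$, and use $\sqrt{Z^2+D}\le Z+D/(2Z)$. There are constants $t_0,K_0,c_0>0$ such that

$$Z_{t+1}\le Z_t-\frac{2c_0}t+\zeta_t\quad\text{whenever }t\ge t_0\text{ and }U_t\ge K_0.\tag{20}$$

Here $\zeta_t=M_t\sqrt t/(2(t+1)U_t)$, with $\zeta_t=0$ if $U_t=0$. These are martingale differences, and $|\zeta_t|\le C/t$ by (5). Enlarge $K_0$ so that $U_t<K_0$ for all $t\le t_0$.

Fix $t$ and put $D_s=\sum_{r=s}^{t-1}1/r\ge\log(t/s)$. Let $\Omega_t$ be the event that

$$\sum_{r=s}^{t-1}\zeta_r\le c_0D_s+t^{-1/2}\quad\text{for all }s<t .$$

The Azuma–Hoeffding inequality bounds the probability that a sum of martingale differences, bounded in absolute value by $b_r$, exceeds $u$ by $\exp(-u^2/(2\sum b_r^2))$. Here $\sum_{r=s}^{t-1}r^{-2}\le\min\{2,D_s/s\}$.

- For $s<t^{3/4}$, the failure probability is at most $e^{-c\log^2t}$.
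- For $s\ge t^{3/4}$, it is at most $e^{-ct^{1/4}}$, because $(c_0D_s+t^{-1/2})^2\ge4c_0D_st^{-1/2}$.

A union bound gives $\mathbb P(\Omega_t^c)\le C/t$.

Suppose $\Omega_t$ holds and $U_t\ge K_0$. Let $s$ be the smallest time such that $U_r\ge K_0$ throughout $[s,t]$. Then $s>t_0$ and $U_{s-1}<K_0$, so $U_s\le K_1:=K_0+aG+3R$. By (20),

$$Z_t\le K_1s^{-1/2}-c_0\log(t/s)+t^{-1/2}.$$

The right side is convex in $\log s$, so its maximum over $[1,t]$ is at an endpoint. For $t\ge e^{K_1/c_0}$, it follows that $U_t\le K_1+1$ on $\Omega_t$. Since $U_t^2\le Ct$ always, $\sup_t\mathbb EU_t^2\le C$. The error bounds follow from (10), with $S=1$, and (11).

*(ii)* Use (12) with $\beta=\kappa$, $\eta=0$, $\operatorname{sgn}0=1$ and

$$h=|x-p|-p/2,\qquad \varphi=b|x-p|,\qquad b=m^{-1/2},$$

where $p\in(0,R)$ is chosen below. The point $p$ is strictly feasible and optimal, with $\lambda_*=0$. Put $u_t=\theta_t(\ell_t+b)$ and $r_t=|x_t-p|$. Then

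$$x_{t+1}=\Pi_B\big(x_t-u_t\operatorname{sgn}(x_t-p)\big).$$

Since $|h|\le2R$, we have $u_t\le C$ and $|u_{t+1}-u_t|\le C/t$, with $C$ independent of $p$. For $t\ge2$,

$$r_t+r_{t+1}\ge\min\{u_{t-1},u_t,2R\}-2p .$$

Indeed, if the projection is inactive at step $t$, the left side is at least $u_t$. Otherwise $|x_{t+1}|=R$, while always $|x_t|\ge\min\{u_{t-1}-R,R\}$.

Now $\ell_{t+2}\ge\ell_t+\theta_{t+1}(r_t+r_{t+1})-\theta_tp$. Adding $b$ and multiplying by $\theta_{t+2}$ gives

$$u_{t+2}\ge u_t+\frac{\kappa\min\{u_t,2R\}-u_t-3\kappa p}t-\frac C{t^2}.\tag{21}$$

Fix one constant $C$ valid in all these bounds. Choose $t_0\ge2$ so large that $u^-:=b\theta_{t_0}\le R$ and $C/t_0\le(\kappa-1)u^-/3$. Then choose $p$ with $3\kappa p\le(\kappa-1)u^-/3$, and put $u^+=(\kappa+1)R$.

On $[u^-,u^+]$ we have $\kappa\min\{u,2R\}-u\ge(\kappa-1)u^-$. So (21) gives $u_{t+2}\ge u_t+c/t$ whenever $t\ge t_0$ and $u_t$ lies in this interval. If $u_t>u^+$, then $u_{t+2}\ge u^+-2C/t\ge u^-$.

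Since $u_{t_0}\ge u^-$ and the harmonic series diverges, the sequence $u_{t_0+2j}$ exceeds $u^+$ infinitely often, and its drops below $u^+$ tend to zero. Hence $\liminf_tu_t\ge u^+>2R$.

The iterates therefore eventually alternate between $R$ and $-R$, and $\hat x(T)\to0$. Finally, $h(0)=p/2>0$ and $f(0)>f_*=0$. ∎

### G. Proof of Theorem 5

Let $g$ be affine with Jacobian $J$. From $\operatorname{dev}(\lambda(t+1))\le\sigma(\operatorname{dev}(\lambda(t))+aG)$ we get $\operatorname{dev}(\lambda(t))\le C$. Since $\nabla_i=\nabla f_i(x_i)+J^{\mathsf T}\lambda_i$, also $\operatorname{dev}(\nabla(t))\le C$.

With $D=\bar x(t)-\bar x(t+1)$, the definition of $Q_t$ gives

$$
\begin{aligned}
Q_t&=\alpha_t^2\operatorname{dev}(\nabla(t))^2+2\alpha_t\langle\bar\nabla(t),D\rangle-\|D\|^2\\
&\le C/t+2\alpha_t\big\langle\bar\lambda(t),\,g(\bar x(t))-g(\bar x(t+1))\big\rangle,
\end{aligned}
$$

where we used $2\alpha_tL\|D\|-\|D\|^2\le\alpha_t^2L^2$.

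By (2) and (4), $\|\bar\lambda(t+1)-\bar\lambda(t)\|\le2G\alpha_t$ and $\|\bar\lambda(t)\|\le C\sqrt t$. Hence $\|\alpha_{t+1}\bar\lambda(t+1)-\alpha_t\bar\lambda(t)\|\le C/t$. The sequence $I_t=2\alpha_t\langle\bar\lambda(t),g(\bar x(t))\rangle$ thus satisfies $|I_t|\le C$ and $Q_t\le I_t-I_{t+1}+C/t$. Consequently,

$$\sum_{t\le T}Q_t\le C\log(eT).$$

For the deterministic method, $M_t=0$. Summing (6) with $(z,\nu)=(x_*,0)$ gives the objective bound. Summing (7) gives

$$\Phi^*_{T+1}+\eta\sum_{t\le T}\alpha_t\Phi_t^*\le C\big(\eta A_T+\log(eT)\big).$$

Substituting $\|\bar\lambda(t)\|\le\rho+1+\Phi_t^*$ into (11) gives the violation bound. ∎

### H. Proof of Theorem 6

The upper bound follows from Theorem 2. For the lower bound, take $d=m$, $f_i=0$ and

$$g_k(x)=L\Big(\frac{(1-\epsilon)R}{\sqrt m}-\langle\mathbf e_k,x\rangle\Big),\qquad 0<\epsilon\le\tfrac12,$$

where $\mathbf e_k$ are the coordinate vectors. Assumptions 1 and 2 hold with $\lambda_*=0$, and all iterates are componentwise nonnegative.

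Put $S=R\sqrt m/4$ and $\tau=\max\{1,\lfloor(4a\eta)^{-2}\rfloor\}$, with $\tau=\infty$ if $\eta=0$. We claim that, on every sample path,

$$\|x_i(t)\|_1\le S,\quad\text{and hence}\quad\sum_kg_k(x_i(t))\ge LS,\qquad\text{for all }i\text{ and }t\le\tau.\tag{22}$$

The claim holds for $t=1,2$, because $x_i(1)=x_i(2)=0$. Suppose that it holds up to time $t$, where $2\le t<\tau$. Sum the coordinates of the dual update and use $\prod_{s<t}q_s\ge1-\eta A_{t-1}\ge1/2$. This gives $\|\lambda_j(t)\|_1\ge LSA_{t-1}/2$ for every $j$.

The point that agent $i$ projects is

$$p_i=\sum_jW_{ij}x_j(t)+v_i,\qquad v_i=\alpha_tL\sum_jW_{ij}\|\lambda_j(t)\|_1\,\mathbf e_{K_j}.$$

The vector $v_i$ has at most $\Delta$ nonzero coordinates. Since $\alpha_tA_{t-1}\ge a^2/\sqrt2$, the hypothesis on $m$ gives

$$\|p_i\|\ge\|v_i\|\ge\frac{\|v_i\|_1}{\sqrt\Delta}\ge\frac{a^2L^2S}{3\sqrt\Delta}\ge2R .$$

Therefore

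$$\|x_i(t+1)\|_1=\frac{R\|p_i\|_1}{\|p_i\|}\le\frac{R(S+\|v_i\|_1)}{\|v_i\|}\le\frac S2+R\sqrt\Delta\le S,$$

where the last step uses $m\ge64\Delta$. This proves (22).

We have $\|[g]_+\|\ge m^{-1/2}\sum_kg_k$, and $g$ is affine. For $\eta=0$, (22) therefore gives the violation bound $LR/4$.

For general $\eta$, use $\sum_kg_k\ge-\epsilon LR\sqrt m$ on $B$ at times after $\tau$, and let $\epsilon\to0$. The worst-case violation is at least

$$\frac{LR}4\cdot\frac{A_{\min\{T,\tau\}}}{A_T}\ge\frac{cH}{\sqrt T}.$$

The first instance of Appendix C also has box constraints, and it gives the lower bound $c/H\ge ca\eta$. Finally, $1/H+H/\sqrt T\ge2T^{-1/4}$. ∎
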